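\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\barmu}{\bar{\mu}}

\title{Optimal Differentially Private Online Convex Optimization\\ Requires Exponential Memory}
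\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the memory needed for $(\eps,\delta)$-differentially private online convex optimization with $1$-Lipschitz losses on the unit ball of $\reals^d$ and an oblivious adversary. Let $b=\sqrt{d\ln(1/\delta)}/\eps$, where $\eps\le1$ and $e^{-c_0d}\le\delta\le(\eps/d)^2$ for a small constant $c_0$. We prove that a private algorithm that sees every loss in full, but carries only $M$ bits between rounds, has regret
\[
\Omega\Big(\min\Big\{T,\ \sqrt{bT},\ b\sqrt{d/\log(dTM)}\Big\}\Big).
\]
For $T\le bd/\log(dTM)$, noisy mini-batch gradient descent matches this bound up to a constant factor. We also show that unrestricted algorithms do better. Hence, already for $\eps=1$ and $\delta=d^{-2}$, attaining the minimax regret up to a constant factor at all horizons takes $2^{\Omega(d)}$ bits. Without privacy, $O(d\log(dT))$ bits are enough. In the same setting, the factor $\sqrt d$ in the $\sqrt d\,T^{1/3}$ rates of \citet{AKST23b} and \citet{AKLT24} can be lowered to $d^{1/3}$, but lowering it to $d^{1/2-\alpha}$ takes $\exp(\widetilde\Omega(d^{6\alpha}))$ bits.

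The proof hides the endpoint of a random walk among $M\cdot\mathrm{poly}(d,T)$ decoys in each loss. A learner with $M$ bits can then compete with this fixed point only by tracking the walk, which privacy prevents.
\end{abstract}

\section{Introduction}

Online convex optimization (OCO) is a game of $T$ rounds. In round $t$ the learner commits to a point $x_t$ of a convex set $\K\subset\reals^d$, is shown a convex loss $l_t$, and pays $l_t(x_t)$. Its \emph{regret} is the expected amount by which its total payment exceeds that of the best fixed point of $\K$. Throughout, $\K$ is the unit ball and the losses are $1$-Lipschitz and fixed before the game. Online gradient descent attains the optimal regret $\Theta(\sqrt T)$ while remembering a single vector.

\paragraph{Private OCO and the factor $\sqrt d$.}
In differentially private OCO (DP-OCO), introduced by \citet{JKT12}, the law of the sequence $x_1,\dots,x_T$ must be insensitive to any one loss. \citet{KMSTTX21} obtained regret\footnote{The notations $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ suppress factors polylogarithmic in $d$, $T$ and $1/\delta$.} $\widetilde O(d^{1/4}\sqrt{T/\eps})$ with a gradient method that stores a few vectors. Building on \citet{AFKT23} and \citet{AKST23a}, \citet{AKST23b} obtained $\widetilde O(\sqrt T+\sqrt d\,T^{1/3}/\eps+\sqrt d\,T^{3/8}/\eps^{3/4})$. Their result needs no smoothness and brings the dimension factor down from $d$ to $\sqrt d$. \citet{AKLT24} sharpened it to $\widetilde O(\sqrt T+\sqrt d\,T^{1/3}/\eps^{2/3})$. For small $d$, a recent preprint gives $\widetilde O(d^2\sqrt T+d^5/\eps)$ \citep{Few26}. Up to logarithms, the best published lower bound that we know for this problem is the offline bound $\min\{T,\sqrt T+\sqrt d/\eps\}$ \citep{BST14,BFTT19}. The lower bound of \citet{AKLT24} concerns a family of low-switching algorithms for prediction from experts.

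The algorithms behind the $\sqrt d\,T^{1/3}$ rates sample from a Gibbs measure of the cumulative loss, and so they keep all past losses. Even so, they overtake the gradient method only when $T\gtrsim d^{3/2}/\eps$. Any smaller power of $d$ would move this crossover earlier. We show that moving it has a steep price in memory. Write $b=\sqrt{d\ln(1/\delta)}/\eps$, and let $\eps,\delta$ be in the range of Assumption~\ref{ass:param}.
\begin{itemize}
\item Every private algorithm with $M$ bits of memory has regret $\Omega(\min\{T,\sqrt{bT},b\sqrt{d/\log(dTM)}\})$ (Theorem~\ref{thm:main}). With polynomial or quasi-polynomial memory, the gradient method is therefore optimal up to logarithms all the way to the crossover. Beyond the crossover, the regret is $\widetilde\Omega(d/\eps)$.
\item Take $\eps=1$ and $\delta=d^{-2}$. An algorithm whose regret is within a constant factor of the minimax regret at every horizon needs $2^{\Omega(d)}$ bits at some horizon $T=O(b)$ (Corollary~\ref{cor:exp}).
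\item For the same $\eps,\delta$ and any fixed $\alpha\in(0,1/6]$, a guarantee of $\widetilde O(\sqrt T+d^{1/2-\alpha}T^{1/3})$ needs $\exp(\widetilde\Omega(d^{6\alpha}))$ bits at some horizon polynomial in $d$ (Corollary~\ref{cor:alpha}).
\end{itemize}
The second statement requires an unrestricted algorithm that beats our lower bound, and none of the bounds above does so. For this purpose we prove that a variant of the Gibbs sampler has regret $\widetilde O(\sqrt T+(dT/\eps^2)^{1/3})$ with $2^{O(d\log T)}$ bits (Proposition~\ref{prop:large}). Table~\ref{tab:main} collects the rates.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}\hline
 & \multicolumn{2}{c|}{Earlier work} & \multicolumn{2}{c|}{This paper}\\\cline{2-5}
Horizon & Lower & Upper & Lower, $2^{\mathrm{polylog}(d)}$ bits & Upper, $2^{\widetilde O(d)}$ bits\\\hline
$T\le\sqrt d$ & $T$ & $T$ & $T$ & $T$\\\hline
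$\sqrt d\le T\le d^{3/2}$ & $\sqrt T+\sqrt d$ & $d^{1/4}\sqrt T$ & $d^{1/4}\sqrt T$ & $(dT)^{1/3}$\\\hline
$d^{3/2}\le T\le d^2$ & $\sqrt T$ & $\sqrt d\,T^{1/3}$ & $d$ & $(dT)^{1/3}$\\\hline
\end{tabular}
\caption{Regret of DP-OCO for $\eps=1$ and polynomially small $\delta\le d^{-2}$, without logarithmic factors. The two nontrivial earlier upper bounds are due to \citet{KMSTTX21} and \citet{AKLT24}.}
\label{tab:main}
\end{table}

\paragraph{Memory lower bounds.}
Trade-offs between memory and oracle calls are known for non-private convex optimization and feasibility \citep{MSSV22,Bla24,MNS26,YB26}. They stop at quadratic memory, up to the bit precision, because cutting-plane methods store $\widetilde O(d^2)$ numbers. Our result shows that this ceiling disappears under privacy. \citet{DSWZ23} separated the space needed by private and non-private algorithms exponentially, for a specially designed problem and under cryptographic assumptions. \citet{ELM26} proved unconditional space lower bounds for streaming with user-level privacy. Our separation is unconditional and concerns the standard DP-OCO problem, with one loss per individual. \citet{MN25} bound the number of gradients needed by optimizers that reach the data only through a private oracle. Our learner sees the raw losses, and its memory need not be private.

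\paragraph{Techniques and scope.}
The main step is a reduction (Theorem~\ref{thm:plant}): for a learner with $M$ bits, competing with a fixed point is as hard as competing with a random walk, up to $O(\sqrt{\log(dTM)/d})$ per round. It uses the standard information bound for the indexing problem \citep{KNR99,BJKS04}. Convex losses built from very many nearly orthogonal directions were used by \citet{Fel16} for a different purpose. To show that a private learner cannot track the walk we use fingerprinting \citep{BUV14,DSSUV15}, with the repetition argument of \citet{SU16}.

Each hard loss is described by $M\cdot\mathrm{poly}(d,T)$ numbers, so it does not fit in the learner's memory. This is unavoidable up to the polynomial factor, since a learner can store all its losses if each takes $M/T$ bits. We do not determine the optimal regret of $M$-bit algorithms for $T\gg bd/\log(dTM)$.

\section{Preliminaries}

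\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$, and $\K=\{x\in\reals^d:\|x\|\le1\}$. We write $\|p-q\|_\TV$, $\KL(p\|q)$, $D_\alpha(p\|q)$ and $W_2(p,q)$ for total variation distance, relative entropy, R\'enyi divergence and quadratic Wasserstein distance. The image of a distribution $p$ under a map $\phi$ is $\phi(p)$. The letters $c$ and $C$ denote positive absolute constants.

\paragraph{Problem Setting.}
Let $\cL$ be the set of convex $1$-Lipschitz functions on $\K$. Each $l\in\cL$ has a convex $1$-Lipschitz extension to $\reals^d$. Hence its shortest subgradient at $x\in\K$, denoted $\nabla l(x)$, has norm at most $1$. The worst-case regret of an algorithm $\A$ is
\[
\R_T(\A)=\sup_{l_{1:T}\in\cL^T}\ \E\Big[\sum_{t=1}^Tl_t(x_t)-\min_{x\in\K}\sum_{t=1}^Tl_t(x)\Big].
\]
We call $\A$ \emph{$(\eps,\delta)$-private} if $\Pr(x_{1:T}\in O\mid l_{1:T})\le e^\eps\Pr(x_{1:T}\in O\mid l'_{1:T})+\delta$ for all measurable $O$ and all sequences $l_{1:T},l'_{1:T}$ that differ in one round. The \emph{minimax regret} $\R^*_T$ is the infimum of $\R_T(\A)$ over all such algorithms.

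\begin{assumption}\label{ass:param}
We have $d\ge3$, $\eps\in(0,1]$ and $e^{-d/1296}\le\delta\le(\eps/d)^2$.
\end{assumption}
This assumption is in force throughout. We set
\[
\chi=\ln(1/\delta),\qquad b=\sqrt{d\chi}/\eps .
\]
Note that $2\le\chi\le d/1296$. Our memory model is that of \citet{MSSV22}, with a whole loss function in place of an oracle answer.

\begin{definition}\label{def:memory}
Let $M\ge1$ be an integer. An \emph{$M$-bit algorithm} has a random seed $\omega$, independent of the losses, and states $z_t\in\{0,1\}^M$ with $z_1$ fixed. For arbitrary measurable maps $X_t$ and $U_t$, it plays $x_t=X_t(z_t,\omega)\in\K$ and updates $z_{t+1}=U_t(z_t,l_t,\omega)$.
\end{definition}
The seed is free, and so are the time and workspace used within a round. For instance, the model covers a learner that makes quasi-polynomially many finite-precision oracle calls to the current loss and stores all the answers forever. In that case $M$ is quasi-polynomial.

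\citet{AKST23b} take the losses to be twice differentiable. Our lower bounds hold for that class too. Indeed, an algorithm for it can be run on $\cL$ by extending each incoming loss and convolving it with a narrow smooth bump. This preserves memory and privacy, and changes the regret by an arbitrarily small amount.

\section{Preliminary results for random walks and decoys}

We first consider a game in which the comparator moves. The lemmas of this section are proved in Appendix~\ref{app:prelim}.

\begin{definition}\label{def:walk}
A \emph{walk instance} is a random sequence $(u_t,f_t)_{t\le T}$ of points $u_t\in\reals^d$ and convex, differentiable, $1$-Lipschitz functions $f_t:\reals^d\to\reals$ with the following properties. For every $t$, the remaining displacement $r_t=u_T-u_t$ satisfies:
\begin{enumerate}
\item[(W1)] $r_t$ is independent of $(f_1,\dots,f_t)$;
\item[(W2)] $\E\exp\langle w,r_t\rangle\le\exp(\|w\|^2/(2d))$ for all $w\in\reals^d$;
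\item[(W3)] $\|u_t\|,\|r_t\|\le\sqrt T$ almost surely, and $\E(\|u_T\|-1)_+\le1/\sqrt d$.
\end{enumerate}
We denote the law of $r_t$ by $\nu_t$.
\end{definition}

A private learner needs about $b$ rounds to locate a new point in $\reals^d$. It therefore lags behind a walk that takes a step every $b/100$ rounds or so, however much memory it has.

\begin{lemma}[Private tracking]\label{lem:track}
There is an integer $B\ge b/288$ such that, for every $T$, some walk instance has the following property with $n=\lceil T/B\rceil$. Every $(\eps,\delta)$-private online algorithm that is given $f_1,\dots,f_T$ satisfies
\[
\E[f_t(x_t)-f_t(u_t)]\ge\frac1{24\sqrt n}\qquad\text{for all }t\le T .
\]
If $n=1$, then $u_1=\dots=u_T\in\K$.
\end{lemma}

To replace the moving comparator by a fixed one, we flatten each loss along a polytope. For a list $V=(v_1,\dots,v_J)$ of vectors, define
\begin{equation}\label{eq:flat}
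f^V(x)=\min_{v\in\mathrm{conv}(V)}f(x-v).
\end{equation}
Flattening lets a point that is displaced by some $v_i$ pay no more than the undisplaced point. It helps very little at a point chosen without knowledge of $V$.

\begin{lemma}[Flattening]\label{lem:flat}
Let $f:\reals^d\to\reals$ be convex, differentiable and $1$-Lipschitz. Then $f^V$ is convex and $1$-Lipschitz, and for all $u,x\in\reals^d$ and $i\le J$,
\[
f^V(u+v_i)\le f(u),\qquad f^V(x)\ge f(x)-\max_{j\le J}\langle\nabla f(x),v_j\rangle .
\]
If $J\ge2$ and each $v_j$ is random and satisfies the bound in \textup{(W2)}, then $\E\max_j\langle g,v_j\rangle\le\sqrt{2\ln(J)/d}$ for every fixed $g$ with $\|g\|\le1$.
\end{lemma}

For a distribution $\nu$, let $\nu^J$ be the law of a list of $J$ independent samples. Let $\nu^J[r]$ be the law of such a list after a uniformly random entry is overwritten by $r$. We call $r$ the \emph{planted} entry and the others \emph{decoys}. A short summary of the list says almost nothing about the planted entry.

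\begin{lemma}[Hiding]\label{lem:hide}
For every distribution $\nu$ on $\reals^d$ and every measurable $\phi:(\reals^d)^J\to\{0,1\}^M$,
\[
\E_{r\sim\nu}\big\|\phi(\nu^J[r])-\phi(\nu^J)\big\|_\TV\le\sqrt{M/J}.
\]
\end{lemma}

\section{Construction and main result}

\begin{algorithm}[t]
\caption{The planting adversary}\label{alg:adv}
\textbf{Inputs:} a walk instance and a memory bound $M$.\\
Set $J=36\,dT^3M$ and draw the whole sequence $(u_t,f_t)_{t\le T}$.\\
\For{$t=1$ \KwTo $T$}{
Draw $V_t\sim\nu_t^J[u_T-u_t]$ with fresh randomness.\\
Let $l_t$ be the restriction of $f_t^{V_t}$ to $\K$.
}
\end{algorithm}

Algorithm~\ref{alg:adv} generates the hard losses, without looking at the learner's actions. In each round it plants the true future displacement of the walk among independent simulated ones. By Lemma~\ref{lem:flat}, the endpoint $u_T$ pays at most $f_t(u_t)$ in every round. A learner that could store $V_t$ and compare it with $V_{t+1}$ would find the planted entry. A learner with $M$ bits forgets it, by Lemma~\ref{lem:hide}, and so pays nearly $f_t(x_t)$. The decoys cost the adversary only $O(\sqrt{\ln(J)/d})$ per round, and this is why $M$ can be exponentially large.

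Given an algorithm $\A$, let $\B$ be the algorithm that, on receiving $f_t$, draws $V_t\sim\nu_t^J$ with nothing planted, passes $f_t^{V_t}$ to $\A$, and copies the actions of $\A$. Once the lists are fixed, changing one $f_t$ changes one input of $\A$. Hence $\B$ is $(\eps,\delta)$-private whenever $\A$ is. We write
\[
\Lambda=\ln(36\,dT^3M).
\]

\begin{theorem}[Planting]\label{thm:plant}
Let $\A$ be an $M$-bit algorithm, private or not. For every walk instance,
\[
\R_T(\A)\ \ge\ \sum_{t=1}^T\E\big[f_t(x^\B_t)-f_t(u_t)\big]-3T\sqrt{\Lambda/d},
\]
where $x^\B_t$ is the action of $\B$ in round $t$ on the losses $f_1,\dots,f_T$.
\end{theorem}
The proof is in Appendix~\ref{app:plant}.

\subsection{Bounds for memory-bounded algorithms}

Combining Theorem~\ref{thm:plant} with Lemma~\ref{lem:track} gives our main result.

\begin{theorem}[DP-OCO with $M$ bits]\label{thm:main}
Under Assumption~\ref{ass:param}, every $(\eps,\delta)$-private $M$-bit algorithm $\A$ satisfies
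\[
\R_T(\A)\ \ge\ c\cdot\min\Big\{T,\ \sqrt{bT},\ b\cdot\max\big\{1,\sqrt{d/\Lambda}\big\}\Big\}.
\]
In particular, with the same constant $c$,
\begin{equation}\label{eq:memory}
T\ge b\quad\text{and}\quad\R_T(\A)<c\sqrt{bT}\qquad\Longrightarrow\qquad M>\frac{\exp(db/T)}{36\,dT^3}.
\end{equation}
\end{theorem}
\begin{proof}
Take $B$ from Lemma~\ref{lem:track}, and set
\[
n_0=\max\Big\{1,\Big\lfloor\frac{d}{144^2\Lambda}\Big\rfloor\Big\},\qquad T'=\min\{T,n_0B\},\qquad n=\lceil T'/B\rceil\le n_0 .
\]
We use the walk instance of length $T'$, and give the zero loss after round $T'$. If $n=1$, the comparator is already a fixed point of $\K$. Giving $\A$ the losses $f_t$ themselves then shows that $\R_T(\A)\ge T'/24$. If $n\ge2$, then $3\sqrt{\Lambda/d}\le1/(48\sqrt n)$. We apply Theorem~\ref{thm:plant} with horizon $T'$, which can only decrease $\Lambda$, and we apply Lemma~\ref{lem:track} to $\B$. In both cases,
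\[
\R_T(\A)\ge\frac{T'}{48\sqrt n}.
\]
If $T\le B$, then $T'/\sqrt n=T$. If $B<T\le n_0B$, then $n\le2T/B$ and $T'/\sqrt n\ge\sqrt{BT/2}$. If $T>n_0B$, then $T'/\sqrt n=B\sqrt{n_0}$. The first claim follows because $B\ge b/288$ and $n_0\ge\max\{1,d/(2\cdot144^2\Lambda)\}$.

Under the hypotheses of \eqref{eq:memory} we have $T\ge\sqrt{bT}$, so the first claim forces $b\sqrt{d/\Lambda}<\sqrt{bT}$. This says that $\Lambda>db/T$.
\end{proof}

The standard gradient method shows that Theorem~\ref{thm:main} is tight up to a constant factor whenever $T\le bd/\Lambda$ and $M\ge Cd\log(dT)$. Its rate is that of \citet{KMSTTX21}, up to logarithms. We verify the rate and the bit count in Appendix~\ref{app:upper}.

\begin{proposition}[Small memory]\label{prop:small}
Under Assumption~\ref{ass:param}, noisy mini-batch gradient descent is $(\eps,\delta)$-private, uses $O(d\log(dT))$ bits, and has regret $O(\min\{T,\sqrt{bT}\})$.
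\end{proposition}

\subsection{Separation from unrestricted algorithms}

It remains to show that memory is the cause of the lower bound. Algorithm~\ref{alg:gibbs} uses the regularized Gibbs measures of \citet{AKST23b}. It moves from one to the next by a gradient step followed by one step of the proximal sampler \citep{LST21,CCSW22}, in place of rejection sampling. It is analyzed in Appendix~\ref{app:upper}.

\begin{algorithm}[t]
\caption{An unrestricted benchmark}\label{alg:gibbs}
\textbf{Inputs:} a batch size $S$ and parameters $\beta,\lambda,h>0$.\\
Split the rounds into $N=\lceil T/S\rceil$ consecutive batches of at most $S$ rounds.\\
Let $L_j$ be the total loss of batch $j$, and $\mu_j(x)=\exp\big(-\beta\big(\sum_{i<j}L_i(x)+\frac\lambda2\|x\|^2\big)\big)$ on $\K$.\\
Draw $w_1$ with density proportional to $\mu_1$.\\
\For{$j=1$ \KwTo $N$}{
Play $w_j$ throughout batch $j$, and let $g_j$ be the sum of $\nabla l_t(w_j)$ over the batch.\\
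Draw $y_j\sim\cN(w_j-g_j/\lambda,\ hI)$.\\
Draw $w_{j+1}\in\K$ with density proportional to $\mu_{j+1}(x)\exp(-\|x-y_j\|^2/(2h))$.
}
\end{algorithm}

\begin{proposition}[Large memory]\label{prop:large}
Under Assumption~\ref{ass:param}, for every $T\ge2b$ there is an $(\eps,\delta)$-private algorithm that uses $2^{O(d\log T)}$ bits and has regret at most
\[
C\Big(\sqrt T+\big(b^2T\ln(T/b)\big)^{1/3}\Big).
\]
\end{proposition}

\begin{corollary}[Exponential memory]\label{cor:exp}
Suppose that Assumption~\ref{ass:param} holds, $d$ is sufficiently large, and $2\le\kappa\le d^{1/6}$. There is a horizon $T=\Theta(b\kappa^6\ln^2\kappa)$ at which every $(\eps,\delta)$-private $M$-bit algorithm with $\R_T(\A)\le\kappa\R^*_T$ has
\[
M\ \ge\ \frac1{36\,dT^3}\exp\Big(\Omega\Big(\frac d{\kappa^6\ln^2\kappa}\Big)\Big).
\]
In particular, $M=2^{\Omega(d)}$ if $\kappa$ is constant and $\eps\ge1/\mathrm{poly}(d)$.
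\end{corollary}
\begin{proof}
Let $T=\lceil C_1b\kappa^6\ln^2\kappa\rceil$ and $\tau=T/b$. By Proposition~\ref{prop:large},
\[
\frac{\kappa\R_T^*}{\sqrt{bT}}\le\frac{C\kappa}{\sqrt b}+\frac{C\kappa\ln^{1/3}\tau}{\tau^{1/6}} .
\]
Since $\sqrt b\ge d^{1/4}$, the first term is below $c/2$ for large $d$. The second is below $c/2$ if $C_1$ is a large enough absolute constant. Now apply \eqref{eq:memory}.
\end{proof}

\begin{corollary}[The dimension factor]\label{cor:alpha}
Let $\eps=1$ and $\delta=d^{-2}$, and fix $\alpha>0$. Consider a family of $(\eps,\delta)$-private algorithms with regret $\widetilde O(\sqrt T+d^{1/2-\alpha}T^{1/3})$ for all $T$ and all large $d$. Such a family exists if and only if $\alpha\le1/6$. In that case, every such family uses $\exp(\widetilde\Omega(d^{6\alpha}))$ bits at some horizon $T=\widetilde\Theta(d^{3/2-6\alpha})$.
\end{corollary}
\begin{proof}
Here $b=\sqrt{2d\ln d}$. For $\alpha\le1/6$, existence follows from Proposition~\ref{prop:large}, and from playing $0$ when $T<2b$.

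For $\alpha>1/6$, take $T=B$ in Lemma~\ref{lem:track}. Then $n=1$, and every private algorithm has regret at least $T/24$. Since $T\ge b/288$, the assumed regret is $o(T)$, a contradiction.

Finally, let $\alpha\le1/6$ and let the hidden factor be $O(\ln^k(dT))$. Take $T=\lceil d^{3/2-6\alpha}\ln^{6k+6}d\rceil$, which is at least $b$ for large $d$. The regret is $O(d^{1-3\alpha}\ln^{3k+2}d)$, whereas $\sqrt{bT}\ge d^{1-3\alpha}\ln^{3k+3}d$. So \eqref{eq:memory} applies for large $d$, and $db/T=\widetilde\Omega(d^{6\alpha})$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2023a)]{AKST23a}
N.~Agarwal, S.~Kale, K.~Singh, and A.~Thakurta. Differentially private and lazy online convex optimization. In \emph{COLT}, 2023a.

\bibitem[Agarwal et~al.(2023b)]{AKST23b}
N.~Agarwal, S.~Kale, K.~Singh, and A.~Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023b.

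\bibitem[arXiv:2612.28113(2026)]{Few26}
A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

\bibitem[Asi et~al.(2023)]{AFKT23}
H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private online prediction from experts: Separations and faster rates. In \emph{COLT}, 2023.

\bibitem[Asi et~al.(2024)]{AKLT24}
H.~Asi, T.~Koren, D.~Liu, and K.~Talwar. Private online learning via lazy algorithms. arXiv:2406.03620, 2024.

\bibitem[Bar-Yossef et~al.(2004)]{BJKS04}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68(4), 2004.

\bibitem[Bassily et~al.(2014)]{BST14}
R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

\bibitem[Bassily et~al.(2019)]{BFTT19}
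R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. In \emph{NeurIPS}, 2019.

\bibitem[Blanchard(2024)]{Bla24}
M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

\bibitem[Bobkov and Ledoux(2000)]{BL00}
S.~Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10(5), 2000.

\bibitem[Bun and Steinke(2016)]{BS16}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Bun et~al.(2014)]{BUV14}
M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem[Chen et~al.(2022)]{CCSW22}
Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{COLT}, 2022.

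\bibitem[Dinur et~al.(2023)]{DSWZ23}
I.~Dinur, U.~Stemmer, D.~P. Woodruff, and S.~Zhou. On differential privacy and adaptive data analysis with bounded space. arXiv:2302.05707, 2023.

\bibitem[Dwork et~al.(2015)]{DSSUV15}
C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.

\bibitem[Epasto et~al.(2026)]{ELM26}
A.~Epasto, X.~Lyu, and P.~Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

\bibitem[Feldman(2016)]{Fel16}
V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.

\bibitem[Gopi et~al.(2022)]{GLL22}
S.~Gopi, Y.~T. Lee, and D.~Liu. Private convex optimization via exponential mechanism. In \emph{COLT}, 2022.

\bibitem[Jain et~al.(2012)]{JKT12}
P.~Jain, P.~Kothari, and A.~Thakurta. Differentially private online learning. In \emph{COLT}, 2012.

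\bibitem[Kairouz et~al.(2021)]{KMSTTX21}
P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta, and Z.~Xu. Practical and private (deep) learning without sampling or shuffling. In \emph{ICML}, 2021.

\bibitem[Kremer et~al.(1999)]{KNR99}
I.~Kremer, N.~Nisan, and D.~Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 8(1), 1999.

\bibitem[Lee et~al.(2021)]{LST21}
Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.

\bibitem[Marsden et~al.(2022)]{MSSV22}
A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.

\bibitem[Menart and Nikolov(2025)]{MN25}
M.~Menart and A.~Nikolov. On the gradient complexity of private optimization with private oracles. arXiv preprint, 2025.

\bibitem[Menart et~al.(2026)]{MNS26}
M.~Menart, A.~Nikolov, and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

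\bibitem[Otto and Villani(2000)]{OV00}
F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173(2), 2000.

\bibitem[Steinke and Ullman(2016)]{SU16}
T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality}, 7(2), 2016.

\bibitem[Yu and Blanchard(2026)]{YB26}
J.~Yu and M.~Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

\end{thebibliography}

\appendix

\section{Useful Results}

The lower bound uses group privacy, which follows by applying the definition of privacy $k$ times and summing a geometric series.

\begin{lemma}[Group privacy]\label{lem:group}
Let $P$ and $P'$ be the output laws of an $(\eps,\delta)$-private algorithm on inputs that differ in at most $k$ rounds. Then $P(O)\le e^{k\eps}\big(P'(O)+\delta/\eps\big)$ for every event $O$.
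\end{lemma}

The next two results are needed only for the upper bounds.

\begin{lemma}[\citealp{BS16}]\label{lem:zcdp}
Call two distributions \emph{$\rho$-close} if $D_\alpha\le\alpha\rho$ in both directions for all $\alpha>1$.
\begin{enumerate}
\item[(i)] The Gaussians $\cN(x,hI)$ and $\cN(x',hI)$ are $\|x-x'\|^2/(2h)$-close.
\item[(ii)] Suppose that the $i$-th terms of two finite random sequences are $\rho_i$-close conditionally on every common history. Then the sequences are $(\sum_i\rho_i)$-close.
\item[(iii)] An algorithm whose output laws on neighboring inputs are $\rho$-close is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-private.
\end{enumerate}
\end{lemma}

Call a distribution \emph{$s$-concentrated} if it has density proportional to $e^{-F}$ on a convex set with nonempty interior, where $F(x)-\|x\|^2/(2s)$ is convex.

\begin{lemma}[Talagrand's inequality; \citealp{OV00,BL00}]\label{lem:tal}
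If $\pi$ is $s$-concentrated, then $W_2^2(q,\pi)\le2s\,\KL(q\|\pi)$ for every distribution $q$.
\end{lemma}

\section{Proofs for random walks and decoys}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
\emph{The instance.} Set
\[
k=\Big\lfloor\frac\chi{2\eps}\Big\rfloor,\qquad m=\Big\lfloor\frac1{36}\sqrt{d/\chi}\Big\rfloor,\qquad B=mk .
\]
Both floors are at least $1$ by Assumption~\ref{ass:param}. So each is at least half its argument, and $B\ge b/288$.

Divide the rounds into $n$ blocks, each consisting of $m$ groups of $k$ consecutive rounds. The last block may be cut short. Draw $p_1,\dots,p_n$ independently and uniformly from $[-1,1]^d$. Given these, draw independent vectors $\xi_{j,1},\dots,\xi_{j,m}\in\{-1,1\}^d$ for each block $j$, with independent coordinates and mean $p_j$. Let
\[
s=1/\sqrt{nd},\qquad o_j=s(p_1+\dots+p_{j-1}).
\]
Let $H(a)=a^2/2$ for $|a|\le1$, and $H(a)=|a|-1/2$ otherwise. For a round $t$ in group $q$ of block $j$, define
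\[
u_t=o_j+sp_j,\qquad f_t(o_j+sa)=\frac s{2\sqrt d}\Big(\sum_{i=1}^dH(a(i))-\langle\xi_{j,q},a\rangle\Big)\quad(a\in\reals^d).
\]
Here $a(i)$ is the $i$-th coordinate of $a$. The function $f_t$ is convex and differentiable. Its partial derivatives are at most $1/\sqrt d$ in absolute value, so it is $1$-Lipschitz.

We have $r_t=s\sum_{i>j}p_i$, which gives (W1). Hoeffding's lemma and $ns^2=1/d$ give (W2). Next, $\|u_t\|,\|r_t\|\le ns\sqrt d=\sqrt n\le\sqrt T$. In particular $u_t\in\K$ if $n=1$. The coordinates of $u_T$ are independent and have second moment $1/(3d)$. Each is a sum of independent centered uniform variables, so its fourth moment is at most $3/(3d)^2$. Therefore
\[
\E(\|u_T\|-1)_+\le\E\big|\|u_T\|^2-\tfrac13\big|\le\sqrt{\mathrm{Var}(\|u_T\|^2)}\le1/\sqrt{3d},
\]
which completes (W3).

\emph{Reduction to a correlation bound.} Fix a round $t$ in group $q$ of block $j$, and condition on everything drawn for the earlier blocks. Write $p=p_j$ and $\xi_\ell=\xi_{j,\ell}$. Let $a$ be the vector $(x_t-o_j)/s$ with each coordinate clipped to $[-1,1]$. We regard $a$ as a randomized function of $(\xi_1,\dots,\xi_m)$. This function does not otherwise depend on $p$. Changing one $\xi_\ell$ changes at most $k$ of the losses $f_1,\dots,f_{t-1}$.

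For $\sigma=\pm1$, the function $y\mapsto H(y)-\sigma y$ is nondecreasing on $[1,\infty)$ and nonincreasing on $(-\infty,-1]$. So clipping cannot increase it. Since $H\ge0$ and $\E\|p\|^2=d/3$, we get
\[
f_t(x_t)\ge-\frac s{2\sqrt d}\langle\xi_q,a\rangle,\qquad \E f_t(u_t)=\frac s{2\sqrt d}\,\E\Big[\frac{\|p\|^2}2-\langle\xi_q,p\rangle\Big]=-\frac s{2\sqrt d}\cdot\frac d6 .
\]
As $s\sqrt d=1/\sqrt n$, the lemma follows once we show that
\begin{equation}\label{eq:corr}
\E\langle\xi_q,a\rangle\le d/12 .
\end{equation}

\emph{Fingerprinting.} Let $Y_\ell=\langle a,\xi_\ell-p\rangle$. Let $G_i(p)=\E[a(i)\mid p]$, which is a polynomial in $p$. The probability that $\xi_\ell(i)=\sigma$ is $(1+\sigma p(i))/2$, and its logarithmic derivative in $p(i)$ is $(\sigma-p(i))/(1-p(i)^2)$. Hence
\[
(1-p(i)^2)\,\partial_iG_i(p)=\E\Big[a(i)\sum_{\ell=1}^m\big(\xi_\ell(i)-p(i)\big)\ \Big|\ p\Big].
\]
Integrating by parts over the uniform variable $p(i)$ shows that the left side has expectation $2\E[p(i)G_i(p)]$. Summing over $i$ gives
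\begin{equation}\label{eq:fp}
2\,\E\langle p,a\rangle=\sum_{\ell=1}^m\E Y_\ell .
\end{equation}

\emph{Privacy.} Fix $\ell$. Let $a'$ be the output when $\xi_\ell$ is replaced by a copy that is independent given $p$, and let $Y'=\langle a',\xi_\ell-p\rangle$. Given $(p,a')$, the variable $Y'$ is a sum of $d$ independent centered terms, each in an interval of length at most $2$. Hoeffding's inequality gives $\Pr(Y'>\sqrt{2d\chi})\le\delta$.

We have $e^{k\eps}\le\delta^{-1/2}$. Apply Lemma~\ref{lem:group} conditionally on $p$, on $\xi_1,\dots,\xi_m$ and on the copy, and then average. Since $\sqrt\delta\le\eps/d$, this yields
\[
\Pr\big(Y_\ell>\sqrt{2d\chi}\big)\le\delta^{-1/2}(\delta+\delta/\eps)\le2/d .
\]
Also $Y_\ell\le2d$ always. Hence $\E Y_\ell\le\sqrt{2d\chi}+4\le2\sqrt{d\chi}$, where we used $d\chi\ge1296\chi^2\ge5184$. By \eqref{eq:fp},
\[
\E\langle\xi_q,a\rangle=\E Y_q+\frac12\sum_{\ell=1}^m\E Y_\ell\le(m+2)\sqrt{d\chi}\le3m\sqrt{d\chi}\le\frac d{12}.
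\]
This is \eqref{eq:corr}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
The function $f(x-v)$ is jointly convex in $(x,v)$ and $1$-Lipschitz in $x$. Minimizing over a compact convex set of vectors $v$ preserves both properties. Taking $v=v_i$ in \eqref{eq:flat} gives the first inequality. For the second, use $f(x-v)\ge f(x)-\langle\nabla f(x),v\rangle$ and the fact that a linear function on $\mathrm{conv}(V)$ is maximized at some $v_j$. Finally, for $\theta>0$, Jensen's inequality gives
\[
\E\max_j\langle g,v_j\rangle\le\frac1\theta\ln\sum_j\E e^{\theta\langle g,v_j\rangle}\le\frac{\ln J}\theta+\frac\theta{2d}.
\]
Take $\theta=\sqrt{2d\ln J}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Draw $V\sim\nu^J$ and an independent uniform index $\iota\in\{1,\dots,J\}$, and let $Z=\phi(V)$. Then $v_\iota\sim\nu$, and the law of $V$ given $v_\iota=r$ is $\nu^J[r]$. In terms of mutual information,
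\begin{align*}
\E_{r\sim\nu}\KL\big(\phi(\nu^J[r])\,\|\,\phi(\nu^J)\big)&=I(v_\iota;Z)\le I(\iota,v_\iota;Z)\\
&=\frac1J\sum_{i=1}^JI(v_i;Z)\le\frac{I(V;Z)}J\le\frac{M\ln2}J .
\end{align*}
The second equality holds because $\iota$ is independent of $(V,Z)$. The inequality after it holds because the $v_i$ are independent. Pinsker's and Jensen's inequalities finish the proof.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:adv}}\label{app:plant}

\begin{proof}[Proof of Theorem~\ref{thm:plant}]
Let $\Xi=(\omega,u_{1:T},f_{1:T})$, where the seed $\omega$ is independent of the walk instance. We compare three experiments. In each, the lists $V_1,V_2,\dots$ are independent given $\Xi$, and $\A$ is run on the losses $f_t^{V_t}$.
\begin{itemize}
\item Under $P$, every list is planted: $V_t\sim\nu_t^J[r_t]$. This is Algorithm~\ref{alg:adv}.
\item Under $Q$, no list is planted: $V_t\sim\nu_t^J$. This is a run of $\B$.
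\item Under $Q_t$, the lists before round $t$ are not planted, and $V_t$ is planted.
\end{itemize}
The pair $(\Xi,z_t)$ has the same law under $Q$ and $Q_t$. In these two experiments, $z_t$ is a function of $(\omega,f_{1:t-1},V_{1:t-1})$, and $(\omega,V_{1:t-1})$ is independent of the walk instance. So (W1) implies that
\begin{equation}\label{eq:indep}
\text{under $Q$ and $Q_t$, the vector $r_t\sim\nu_t$ is independent of $(\omega,z_t,f_t)$.}
\end{equation}

\emph{Step 1: planting barely changes the state.} Let $\Delta_t$ be the total variation distance between the laws of $(\Xi,z_t)$ under $P$ and $Q$. Then $\Delta_1=0$. Under $P$ and $Q_t$, the pair $(V_t,z_{t+1})$ is generated from $(\Xi,z_t)$ by the same Markov kernel. Therefore
\begin{equation}\label{eq:hybrid}
\text{the laws of $(\Xi,z_t,V_t,z_{t+1})$ under $P$ and $Q_t$ are within $\Delta_t$ in total variation.}
\end{equation}
Next we compare $Q_t$ with $Q$. Define $\phi(V)=U_t(z_t,f_t^V|_\K,\omega)$. Given $(\Xi,z_t)$, the law of $z_{t+1}$ is $\phi(\nu_t^J[r_t])$ under $Q_t$ and $\phi(\nu_t^J)$ under $Q$. The map $\phi$ is determined by $(\omega,z_t,f_t)$, so it is independent of $r_t$ by \eqref{eq:indep}. By Lemma~\ref{lem:hide}, the laws of $(\Xi,z_t,z_{t+1})$ under $Q_t$ and $Q$ are within $\sqrt{M/J}$. Together with \eqref{eq:hybrid}, this gives $\Delta_{t+1}\le\Delta_t+\sqrt{M/J}$. Hence, for all $t\le T$,
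\begin{equation}\label{eq:drift}
\Delta_t\le T\sqrt{M/J}=\frac1{6\sqrt{dT}} .
\end{equation}

\emph{Step 2: the comparator.} Let $x^\circ$ be the projection of $u_T$ onto $\K$. Writing $V_t=(v_{t,1},\dots,v_{t,J})$, define
\[
E_t=f_t(x_t)-f_t(u_t)-\max_{i\le J}\langle\nabla f_t(x_t),v_{t,i}\rangle .
\]
Under $P$, the list $V_t$ contains $u_T-u_t$. Lemma~\ref{lem:flat} then gives $f_t^{V_t}(u_T)\le f_t(u_t)$, and hence
\[
l_t(x_t)-l_t(x^\circ)\ge E_t-(\|u_T\|-1)_+ .
\]
The loss sequence is independent of $\omega$, so the worst-case regret is at least the average regret under $P$. By (W3),
\begin{equation}\label{eq:avg}
\R_T(\A)\ge\sum_{t=1}^T\E_P[E_t]-T/\sqrt d .
\end{equation}

\emph{Step 3: the learner.} The variable $E_t$ is a function of $(\Xi,z_t,V_t)$. By (W3) and the Lipschitz property, $|E_t|\le1+2\sqrt T\le3\sqrt T$. So \eqref{eq:hybrid} and \eqref{eq:drift} give
\[
\E_P[E_t]\ge\E_{Q_t}[E_t]-6\sqrt T\Delta_t\ge\E_{Q_t}[E_t]-1/\sqrt d .
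\]
Under $Q_t$, the expectation of $f_t(x_t)-f_t(u_t)$ is the same as under $Q$. Moreover, by \eqref{eq:indep}, the law of $V_t$ given $(\omega,z_t,f_t)$ is $\E_{r\sim\nu_t}\nu_t^J[r]=\nu_t^J$. Thus $V_t$ is independent of $\nabla f_t(x_t)$ under $Q_t$. The last part of Lemma~\ref{lem:flat}, with $\ln J=\Lambda$, gives
\[
\E_{Q_t}[E_t]\ge\E\big[f_t(x_t^\B)-f_t(u_t)\big]-\sqrt{2\Lambda/d}.
\]
Substituting into \eqref{eq:avg}, the total error is at most $T(2+\sqrt{2\Lambda})/\sqrt d$. Since $\Lambda\ge2$, this is at most $3T\sqrt{\Lambda/d}$.
\end{proof}

\section{Analysis of the upper bounds}\label{app:upper}

Throughout this appendix, $\rho=\eps^2/(9\chi)$, so that $d/\rho=9b^2$. By Lemma~\ref{lem:zcdp}(iii), an algorithm whose output laws on neighboring inputs are $\rho$-close is $(\eps,\delta)$-private.

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $S=\lceil3b\rceil$. If $T\le S$, play $0$ throughout, which has regret at most $T$. Otherwise use $N=\lceil T/S\rceil\le2T/S$ batches of at most $S$ rounds. Start from $w_1=0$ and play $w_j$ in batch $j$. Let $w_{j+1}$ be the projection onto $\K$ of $w_j-\eta(g_j+\zeta_j)$. Here $g_j$ is the sum of the subgradients of the batch at $w_j$, $\zeta_j\sim\cN(0,(2/\rho)I)$, and $\eta=1/(S\sqrt{3N})$.

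Given the earlier iterates, one loss affects only one $g_j$, and moves it by at most $2$. So Lemma~\ref{lem:zcdp} gives privacy. We have $\E\|g_j+\zeta_j\|^2\le S^2+18b^2\le3S^2$. The usual analysis of gradient descent then bounds the regret by
\[
\frac1{2\eta}+\frac{3\eta NS^2}2=S\sqrt{3N}\le\sqrt{6ST}=O(\sqrt{bT}).
\]

To bound the memory, round each subgradient and each new iterate toward zero, coordinate by coordinate, to multiples of $1/(dT^2)$. Rounding does not increase norms, so the privacy argument is unchanged. It moves each vector by at most $T^{-2}$, which adds at most $2/T+2N/(\eta T^2)=O(1)$ to the regret. The state consists of the iterate and the running sum of subgradients, and takes $O(d\log(dT))$ bits.
\end{proof}

We turn to Algorithm~\ref{alg:gibbs}. The first bound of the next lemma is a $W_2$ version of the Wasserstein lemma of \citet{AKST23b}. The second is a R\'enyi version of the privacy bound of \citet{GLL22}. We include a proof that needs no differentiability.

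\begin{lemma}\label{lem:stable}
Let $\pi$ and $\pi'$ be $s$-concentrated on $\K$, and suppose that $\psi=\ln(d\pi/d\pi')$ is $G$-Lipschitz. Then $W_2(\pi,\pi')\le sG$, and $\pi$ and $\pi'$ are $(sG^2/2)$-close.
\end{lemma}
\begin{proof}
Let $W=W_2(\pi,\pi')$. We have $\KL(\pi\|\pi')+\KL(\pi'\|\pi)=\E_\pi\psi-\E_{\pi'}\psi\le GW$. Each term on the left is at least $W^2/(2s)$ by Lemma~\ref{lem:tal}. Hence $W\le sG$, and $\KL(\pi\|\pi')\le GW-W^2/(2s)\le sG^2/2$.

For $\theta=\alpha-1>0$, the Gibbs variational principle and Lemma~\ref{lem:tal} give
\[
\theta D_\alpha(\pi\|\pi')=\ln\E_\pi e^{\theta\psi}=\sup_q\big\{\theta\,\E_q\psi-\KL(q\|\pi)\big\}\le\theta\,\E_\pi\psi+\sup_{w\ge0}\Big\{\theta Gw-\frac{w^2}{2s}\Big\}.
\]
The right side is at most $\theta sG^2/2+\theta^2sG^2/2=\theta\alpha sG^2/2$. The other direction is symmetric.
\end{proof}

The iterates of Algorithm~\ref{alg:gibbs} need not have the Gibbs law. We measure the discrepancy between a law $p$ and a target $\pi$ by
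\[
\Gamma_v(p,\pi)=\sup_{q:\ \KL(q\|\pi)<\infty}\Big\{\frac{W_2^2(p,q)}{2v}-\KL(q\|\pi)\Big\}.
\]
Taking $q=\pi$ shows that $\Gamma_v\ge0$. If $\pi$ is $v$-concentrated, then $\Gamma_v(\pi,\pi)=0$ by Lemma~\ref{lem:tal}.

\begin{lemma}\label{lem:kernel}
Let $P$ be a Markov kernel on $\reals^d$ such that each $P(x,\cdot)$ is $s$-concentrated and $W_2(P(x,\cdot),P(x',\cdot))\le\gamma\|x-x'\|$ for all $x,x'$. Then
\[
\Gamma_{\gamma^2v+s}(pP,\pi P)\le\Gamma_v(p,\pi).
\]
\end{lemma}
\begin{proof}
Let $q'$ satisfy $\KL(q'\|\pi P)<\infty$, and let $\varphi$ be its density with respect to $\pi P$. The joint law $\pi(dx)P(x,dx')\varphi(x')$ has second marginal $q'$. Write it as $q(dx)P'(x,dx')$. The chain rule gives
\[
\KL(q'\|\pi P)=\KL(q\|\pi)+D,\qquad D=\E_{x\sim q}\KL\big(P'(x,\cdot)\,\|\,P(x,\cdot)\big).
\]
By the triangle inequality, the convexity of $W_2^2$ under mixtures, and Lemma~\ref{lem:tal},
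\[
W_2(pP,q')\le W_2(pP,qP)+W_2(qP,qP')\le\gamma W_2(p,q)+\sqrt{2sD}.
\]
The Cauchy--Schwarz inequality now gives $W_2^2(pP,q')\le(\gamma^2v+s)\big(W_2^2(p,q)/v+2D\big)$. Therefore
\[
\frac{W_2^2(pP,q')}{2(\gamma^2v+s)}-\KL(q'\|\pi P)\le\frac{W_2^2(p,q)}{2v}-\KL(q\|\pi)\le\Gamma_v(p,\pi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Let $Z_j=\int_\K\mu_j$, $\barmu_j=\mu_j/Z_j$ and $v=1/(\beta\lambda)$. Each $\barmu_j$ is $v$-concentrated. Let $P_j(y,\cdot)$ be the law of $w_{j+1}$ given $y_j=y$. It is $s$-concentrated with $s=vh/(v+h)$.

\emph{Regret.} Let $p_j$ be the law of $w_j$, and let $p_j'$ be the law of $w_j-g_j/\lambda$. Take a distribution $q$ on $\K$, and couple $u\sim q$ optimally with $w_j$. Since $g_j$ is a subgradient of $L_j$ at $w_j$ and $\|g_j\|\le S$,
\[
\frac{W_2^2(p_j',q)}{2v}\le\frac{\beta\lambda}2\,\E\Big\|w_j-\frac{g_j}\lambda-u\Big\|^2\le\frac{W_2^2(p_j,q)}{2v}+\beta\big(\E_qL_j-\E L_j(w_j)\big)+\frac{\beta S^2}{2\lambda}.
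\]
We also have $\KL(q\|\barmu_{j+1})=\KL(q\|\barmu_j)+\beta\,\E_qL_j+\ln(Z_{j+1}/Z_j)$. Subtracting, and taking the supremum over $q$, gives
\begin{equation}\label{eq:step}
\Gamma_v(p_j',\barmu_{j+1})\le\Gamma_v(p_j,\barmu_j)-\beta\,\E L_j(w_j)+\ln\frac{Z_j}{Z_{j+1}}+\frac{\beta S^2}{2\lambda}.
\end{equation}

The law $p_{j+1}$ is obtained from $p_j'$ by adding $\cN(0,hI)$ and then applying $P_j$. These two steps together preserve $\barmu_{j+1}$, because $P_j(y,\cdot)$ is the conditional law of $X\sim\barmu_{j+1}$ given that $X+\cN(0,hI)$ equals $y$.

We apply Lemma~\ref{lem:kernel} to each step. The first kernel is $h$-concentrated and has $\gamma=1$, so it changes the index of $\Gamma$ from $v$ to $v+h$. The logarithm of the ratio of $P_j(y,\cdot)$ to $P_j(y',\cdot)$ is $(\|y-y'\|/h)$-Lipschitz. So by Lemma~\ref{lem:stable}, the second kernel has $\gamma=s/h=v/(v+h)$. It changes the index to
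\[
\Big(\frac v{v+h}\Big)^2(v+h)+\frac{vh}{v+h}=v .
\]
Hence $\Gamma_v(p_{j+1},\barmu_{j+1})\le\Gamma_v(p_j',\barmu_{j+1})$. Now sum \eqref{eq:step} over $j$, using $\Gamma_v(p_1,\barmu_1)=0$ and $\Gamma_v\ge0$:
\[
\sum_{j=1}^N\E L_j(w_j)\le\frac1\beta\ln\frac{Z_1}{Z_{N+1}}+\frac{NS^2}{2\lambda}.
\]
Let $x^*$ be the best fixed point. The set $(1-b/T)x^*+(b/T)\K$ lies in $\K$ and has volume $(b/T)^d\,\mathrm{vol}(\K)$. On this set, the total loss exceeds that of $x^*$ by at most $2b$. Restricting the integral $Z_{N+1}$ to it, and using $Z_1\le\mathrm{vol}(\K)$, bounds the regret by
\begin{equation}\label{eq:regret}
2b+\frac\lambda2+\frac{d\ln(T/b)}\beta+\frac{NS^2}{2\lambda}.
\end{equation}

\emph{Privacy.} Consider two loss sequences that differ in one round of batch $j_0$. We compare the transcripts $(w_1,y_1,w_2,y_2,\dots)$ conditionally on a common history. The laws of $y_j$ agree unless $j=j_0$. For $j=j_0$ their means differ by at most $2/\lambda$, so they are $2/(\lambda^2h)$-close. For every $j$, the two laws of $w_{j+1}$ have a $2\beta$-Lipschitz log-ratio. Since $s\le h$, they are $2\beta^2h$-close by Lemma~\ref{lem:stable}. Choose
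\[
\beta=\frac{\rho\lambda}{4\sqrt N},\qquad h=\frac1{\beta\lambda\sqrt N}.
\]
Then $2/(\lambda^2h)+2N\beta^2h=4\beta\sqrt N/\lambda=\rho$, and Lemma~\ref{lem:zcdp} gives $(\eps,\delta)$-privacy.

\emph{Parameters.} Let $A=d\ln(T/b)/\rho=9b^2\ln(T/b)$. If $A\ge T^2$, then $(AT)^{1/3}\ge T$, and playing $0$ suffices. Otherwise take
\[
S=\big\lceil(A^2/T)^{1/3}\big\rceil\le T,\qquad \lambda=\big(8A\sqrt N+NS^2\big)^{1/2}.
\]
Then \eqref{eq:regret} equals $2b+\lambda$. Since $N\le2T/S$, we have $8A\sqrt N\le8\sqrt2\,(AT)^{2/3}$ and $NS^2\le2T+2(AT)^{2/3}$. So the regret is at most $2b+\sqrt{2T}+4(AT)^{1/3}$. This has the claimed order, because $T\ge2b$.

\emph{Memory.} Subtracting a constant from each loss, we may assume that $l_t(0)=0$. Fix a $1/(3T)$-net of $\K$ with at most $(7T)^d$ points. The \emph{table} of a loss lists its values on the net, rounded down to multiples of $1/(3T)$. Two losses with the same table differ by at most $1/T$ everywhere on $\K$. Choose one representative in $\cL$ for each table that occurs, and run Algorithm~\ref{alg:gibbs} on the representatives of the incoming losses. This preserves privacy and adds at most $2$ to the regret. The actions are functions of the seed and of the tables seen so far. The tables occupy at most $T(7T)^d\lceil\log_2(7T)\rceil=2^{O(d\log T)}$ bits.
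\end{proof}

\end{document}
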